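# Inverse Reinforcement Learning without Planning or Classification in Noisy Recoverable Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the reward of a soft-optimal expert can be learned by someone who can neither solve the Markov Decision Process (MDP) nor imitate the expert. We show that it can when the dynamics is known, *noisy* (all actions have the same possible outcomes, with probabilities bounded below) and *recoverable* (each transition can be undone in a time with exponential tails). The number of actions, the temperature and the noise and recovery constants are arbitrary but fixed. Inverse Reinforcement Learning (IRL) then reduces to one pass of online least squares over the reward class. A linear reward with $d$ features is recovered up to shaping, in mean square on the demonstrated distribution, in time polynomial in $d$, the horizon and the inverse accuracy, whatever the number of states. Suppose moreover that the local transition matrices have full column rank, and that their entries and the discount factor are multiples of $1/q$. Then $n$ demonstrations give a squared error $\mathrm{poly}(q)\,d\,n^{-1+\zeta}$ for any fixed $\zeta>0$. In this same class, predicting the expert's preferred action can require exponentially many queries in the horizon.

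## 1 Introduction

An agent that makes good sequential decisions reveals something about its goals. IRL [18] seeks to express these goals as a reward function. One motivation is that a reward can be far simpler than the behavior that optimizes it, so understanding a task should be easier than performing it.

Standard methods do not bear this out. Likelihood methods solve the MDP for each candidate reward [19,24]. The Cascaded Supervised IRL (CSI) algorithm of Klein, Piot, Geist and Pietquin [14] avoids this by training a classifier on the expert's actions, then inverting the Bellman equation by regression. But an accurate classifier of optimal actions is itself an approximate solution of the MDP. The guarantees of CSI and of its successors [22] contain its error, and say little when the expert is too skilled to be imitated.

We show that the classification step can be removed for a soft-optimal expert in a known, noisy and recoverable environment (Sec. 2). An example is a slippery gridworld in which the grid is replaced by any undirected graph of bounded degree. No class of policies or value functions is assumed. With the number of actions, the temperature and the noise and recovery constants fixed, we prove three results.

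- IRL reduces to online regression over the reward class, at a cost polynomial in the horizon and independent of the number of states (Th. 1).
- Under a rank condition and with rational parameters, the squared error for linear rewards is of order $n^{-1+\zeta}$ for every $\zeta>0$, at every temperature (Th. 2). The prefactor is polynomial in the common denominator of the parameters.
- These assumptions hold in a family where the reward is learned in polynomial time, while planning and imitation need exponentially many queries or demonstrations (Th. 3).

The algorithm (Sec. 3) uses the fact that noise occasionally carries the expert through the same few states several times. Observing $m$ repetitions costs $e^{O(m)}$ demonstrations and gives access to polynomials of degree $O(m)$ in the expert's action probabilities. The Bellman equation, however, involves their logarithms. A Taylor expansion leaves a bias $e^{-cm}$, which yields a polynomial rate with a poor exponent. The main technical step of the analysis (Sec. 4) is a polynomial that tests a log-linear relation to accuracy $e^{-Km}$, with $K$ arbitrarily large, at a cost $e^{O(m)}$ whose exponent does not depend on $K$. Earlier work is discussed in Sec. 5, and the separation is proved in Sec. 6.

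## 2 Background and Notation

The state space $S$ is finite or countable, and the action space $A$ is finite with $|A|\ge2$. The dynamics is $P$, the discount factor is $\gamma\in[1/2,1)$, and the horizon is $H=1/(1-\gamma)$. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. For a finitely supported $w\in\mathbb R^{S\times A}$, we write $\langle w,g\rangle=\sum_{s,a}w(s,a)g(s,a)$.

**The expert.** The unknown reward $R_E$ lies in a known class $\mathcal R\subseteq[-\beta,\beta]^{S\times A}$. The bound $\beta$ plays the role of an inverse temperature. The expert is soft-optimal [19,24], whereas that of [14] is deterministic:

$$V_E(s)=\log\sum_a e^{R_E(s,a)+\gamma PV_E(s,a)},\qquad \log\pi_E=R_E+\gamma PV_E-V_E. \tag{1}$$

Here $V_E$ is the unique bounded solution. It is the largest achievable expected discounted sum of rewards and action entropies. Thus $\|V_E\|_\infty\le c_0H$, where $c_0=\beta+\log|A|$.

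Adding a *shaping term* $\gamma Pf-f$, with $f$ bounded, leaves the policy unchanged [17,6]. A reward can therefore only be sought up to such a term.

**The environment.** Our standing assumptions involve a number $\kappa>0$ and an integer $\ell\ge1$.

**(N) Noise.** Each state $s$ has a set $N(s)$ such that, for every action $a$, we have $P(s'|s,a)\ge\kappa$ for $s'\in N(s)$ and $P(s'|s,a)=0$ otherwise.

**(R) Recovery.** For each $s$ and $s'\in N(s)$, some policy started at $s'$ hits $s$ at a time $\tau$ with $\Pr(\tau>j\ell)\le2^{-j}$ for all integers $j\ge1$.

The fast rate requires one more assumption.

**(F) Full rank and finite precision.** For each $s$, the matrix $(P(s'|s,a))_{a\in A,\,s'\in N(s)}$ has rank $|N(s)|$. The discount factor and all transition probabilities are multiples of $1/q$, for an integer $q$. In particular $q\ge H$.

A *walk* is a sequence of states with $y_{t+1}\in N(y_t)$. By (R), each transition can be undone by a walk of length at most $\ell$. For each state we fix a shortest closed walk of positive length through it, called its *loop*. Loops have length at most $\ell+1$.

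For example, let the actions select the edges of an undirected graph. Let the chosen action be replaced by a uniformly random one with probability $p\in(0,1/2)$, as in the gridworld of [18]. Then:

- (N) holds with $\kappa=p/|A|$.
- (R) holds because aiming at $s$ gives $\Pr(\tau>t)\le e^{-2(1/2-p)^2t}$, by Hoeffding's inequality.
- The rank condition holds because the point mass at the intended destination of $a$ equals

$$\frac1{1-p}\Big(P(\cdot|s,a)-\frac p{|A|}\sum_bP(\cdot|s,b)\Big). \tag{2}$$

**The data.** We observe $n\ge2$ independent expert trajectories, whose first states follow an arbitrary unknown distribution $\nu$. We may query the table $P(\cdot|s,\cdot)$ at any state, but we cannot query or reset the expert. Running times count real arithmetic operations and evaluations of elementary functions. Unless stated otherwise, constants depend only on $(|A|,\kappa,\ell,\beta)$.

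**The regressor.** In round $i$, an online regressor proposes $R_i\in[-\beta,\beta]^{S\times A}$. It then receives a finitely supported $w_i$ with $\|w_i\|_1\le1$ and a label $Y_i\in[-M,M]$, where $M\ge\beta$ is known. We assume that, for every sequence and every $R\in\mathcal R$,

$$\sum_{i=1}^n\big[(\langle w_i,R_i\rangle-Y_i)^2-(\langle w_i,R\rangle-Y_i)^2\big]\le M^2\,\mathrm{Reg}(n). \tag{3}$$

These losses are $1/(8M^2)$-exp-concave. For a finite class, exponential weights give $\mathrm{Reg}(n)=8\log|\mathcal R|$ [7]. For the *linear class* $\{\theta^T\phi:\|\theta\|_2\le\beta\}$, with $\phi(s,a)\in\mathbb R^d$ and $\|\phi(s,a)\|_2\le1$, the Online Newton Step gives $\mathrm{Reg}(n)=O(d\log n)$ in polynomial time [10].

## 3 The Regression Algorithm

By Eq. (1), $R_E$ and $\log\pi_E$ differ by a shaping term. We remove this term by a local computation. Given a linear map $g\mapsto U_g$ from bounded rewards to bounded functions on $S$, define the *normal form*

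$$\bar g=g+\gamma PU_g-U_g .$$

It differs from $g$ by a shaping term. If $U_{f-\gamma Pf}=f$ for all bounded $f$, then $R_E$ and $\log\pi_E$ have the same normal form. Our choices of $U$ satisfy this identity approximately or exactly. They also admit a common number $Z$ and finitely supported vectors $w_{s,a}$ such that

$$\bar g(s,a)=Z\langle w_{s,a},g\rangle,\qquad\|w_{s,a}\|_1\le1. \tag{4}$$

We next need information about $\langle w_{s,a},\log\pi_E\rangle$. Consider a demonstration $(s_0,a_0,s_1,\dots)$. After seeing only $s_0$, choose a walk $y_0=s_0,y_1,\dots,y_T$ and set

$$I=\prod_{t<T}\frac{\mathbb 1\{s_{t+1}=y_{t+1}\}}{P(y_{t+1}|y_t,a_t)}\in[0,\kappa^{-T}].$$

The transition probabilities cancel in the expectation. Hence, for every function $h$,

$$\mathbf E[I\,h(a_0,\dots,a_{T-1})]=\sum_{b\in A^T}h(b)\prod_{t<T}\pi_E(b_t|y_t). \tag{5}$$

After weighting, the demonstration behaves like independent queries to the expert along a walk of our choice.

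**Algorithm 1.** IRL by a single regression

> ***Given*** $n$ demonstrations, an online regressor and an integer $m\ge1$
>
> ***For*** $i=1,\dots,n$:
> 1. Obtain $R_i$ from the regressor.
> 2. Let $s$ be the first state of demonstration $i$, and draw $a$ uniformly from $A$.
> 3. Set $w=w_{s,a}$ and $z=\langle w,R_i\rangle$.
> 4. Compute a label $Y$ by Eq. (6) or (7), and give $(w,Y)$ to the regressor.
>
> ***Output*** $\hat R=\frac1n\sum_iR_i$

**General version.** For each required state $s$, compute by dynamic programming a policy that maximizes the probability of returning to $s$ within $\ell m+1$ steps. This computation is local and involves no reward. Let $(y_t,b_t)$ be the trajectory of this policy from $s$, and let $\tau\ge1$ be its return time, capped at $\ell m+1$. Set

$$U_g(s)=\frac{\mathbf E\sum_{t<\tau}\gamma^tg(y_t,b_t)}{1-\mathbf E\gamma^\tau}.$$

The coefficients of this linear form are nonnegative and sum to $H$. So Eq. (4) holds with $Z=1+\gamma H+H=2H$.

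If $w=0$, the label is $0$. Otherwise, draw a pair $(y,b)$ with probability $|w(y,b)|/\|w\|_1$. Choose a walk that goes from $s$ to $y$ in at most $\ell m+1$ steps and then follows the loop of $y$ exactly $m$ times. Let $E_j$ be the event that none of the actions at the start of the first $j$ loops equals $b$. The label is

$$Y=-I\,\|w\|_1\operatorname{sign}(w(y,b))\sum_{j=1}^m\frac{\mathbb 1_{E_j}}j. \tag{6}$$

**Fast version.** Under (F), for each $s'\in N(s)$, Cramer's rule gives numbers $\lambda_a$ such that $\sum_a\lambda_aP(\cdot|s,a)$ is the point mass at $s'$. Necessarily $\sum_a\lambda_a=1$. Write $g(s\to s')=\sum_a\lambda_ag(s,a)$. If $y_0,\dots,y_c$ is the loop of $s$, set

$$U_g(s)=\frac1{1-\gamma^c}\sum_{t<c}\gamma^tg(y_t\to y_{t+1}).$$

The form $g\mapsto\bar g(s,a)$ involves only the loops of $s$ and of the states of $N(s)$. Its coefficients result from a bounded number of arithmetic operations on fractions with numerator and denominator at most $q$. Hence Eq. (4) holds with $Z$ a constant power of $q$, and each $w_{s,a}$ has a common denominator $W$ with $2\le W\le q^{O(1)}$.

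All the states involved lie on a closed walk from $s$ of length at most $(\ell+1)(1+2/\kappa)$. List the $k=O(1)$ state-action pairs at the states of this walk, and let $x\in\mathbb R^k$ collect their probabilities under $\pi_E$. We view $w$ as a vector of $\mathbb R^k$.

Repeat this closed walk $2mk$ times. Reserve for each pair $2m$ visits to its state, with no visit shared between pairs. For $j\in\{0,\dots,2m\}^k$, let $E'_j$ be the event that, for every $l$, the action of pair $l$ is played at its first $j_l$ reserved visits. By Eq. (5), $\mathbf E[I\mathbb 1_{E'_j}]=x^j$, where $x^j=\prod_lx_l^{j_l}$.

Let $G(x)=\sum_jG_jx^j$ be the polynomial that Lemma 3 below associates with $(w,z)$. The label is

$$Y=z+I\sum_jG_j\mathbb 1_{E'_j},\qquad\text{so that}\quad\mathbf E[Y-z]=G(x). \tag{7}$$

## 4 Analysis

We bound the error

$$\mathrm{Err}=\mathbf E_{s\sim\nu}\sum_a\bar g(s,a)^2,\qquad g=\hat R-R_E .$$

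This is the mean squared distance between $\hat R$ and the true reward after an explicit shaping term is removed. Corollary 1 converts it to a quantity that does not depend on the normal form.

**Theorem 1.** *Assume (N), (R) and a soft-optimal expert with $R_E\in\mathcal R$. There are constants $\alpha,C>0$ such that the general version, for a suitable $m$, satisfies*

$$\mathbf E\,\mathrm{Err}\le CH^3\,(1+\mathrm{Reg}(n))\,n^{-\alpha}.$$

*It reads $O(\log n)$ steps of each demonstration and uses $O(\sqrt n)$ operations per round besides the regressor.*

**Theorem 2.** *Assume in addition (F), and let $\zeta\in(0,1)$. There is a constant $C$, depending also on $\zeta$, such that the fast version, for suitable parameters, satisfies*

$$\mathbf E\,\mathrm{Err}\le q^C\,(1+\mathrm{Reg}(n))\,n^{-1+\zeta}.$$

*It reads at most $C\log(nq)$ steps of each demonstration. Each round uses $O(1)$ queries to the dynamics and at most $(\log nq)^C$ operations besides the regressor.*

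The proofs use three lemmas. The first bounds the expert's probabilities from below, uniformly in the horizon.

**Lemma 1.** *Under (N) and (R), $\log\pi_E\ge-B$, where $B=(2+4\ell)c_0\ge\max(1,\beta)$.*

*Proof.* Since $|R_E|\le c_0$ and $(1-\gamma)\|V_E\|_\infty\le c_0$, Eq. (1) gives

$$0\ge\log\pi_E\ge PV_E-V_E-2c_0. \tag{8}$$

Thus $V_E(y_t)-2c_0t$ is a supermartingale with bounded increments under any policy. Apply optional stopping to the recovery policy from $s'\in N(s)$, for which $\mathbf E\tau\le2\ell$. This gives $V_E(s')\ge V_E(s)-4\ell c_0$. Substituting in Eq. (8) proves the claim. □

The second lemma shows that labels need not be nearly unbiased. It is enough that they push the prediction in the right direction.

**Lemma 2.** *In a round of Alg. 1, let $\delta=\langle w,R_E\rangle-z$. Suppose that $|Y|\le M$ and that, conditionally on the past and on $(s,a)$,*

$$\delta\,\mathbf E[Y-z]\ge\delta^2-\eta.$$

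*If this holds in every round, then $\mathbf E\,\mathrm{Err}\le|A|Z^2\big(M^2\mathrm{Reg}(n)/n+2\eta\big)$.*

*Proof.* With $R=R_E$, the summand of Eq. (3) equals $2\delta(Y-z)-\delta^2$. Its conditional expectation is at least $\delta^2-2\eta$. Therefore

$$\frac1n\sum_i\mathbf E\delta_i^2\le \frac{M^2\mathrm{Reg}(n)}n+2\eta.$$

The pair $(s,a)$ of round $i$ is independent of $R_i$. By Eq. (4), $|A|Z^2\mathbf E\delta_i^2$ is thus the expected error of $R_i$. The error is convex in the reward, so Jensen's inequality concludes. □

*Proof of Theorem 1.* By (R), the policy defining $U_g(s)$ returns in time with probability at least $1-2^{-m}$. For $g=f-\gamma Pf$, the numerator of $U_g(s)$ telescopes to $f(s)-\mathbf E[\gamma^\tau f(y_\tau)]$. The denominator is at least $1/H$, so

$$\|U_g-f\|_\infty\le2^{1-m}H\|f\|_\infty,\qquad|\langle w,g\rangle|\le2^{1-m}\|f\|_\infty.$$

Taking $f=V_E$ gives $|\langle w,R_E-\log\pi_E\rangle|\le2^{1-m}c_0H$.

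By Eq. (5), the label (6) has mean $\langle w,-\sum_{j\le m}(1-\pi_E)^j/j\rangle$. By Lemma 1, this is within $e^B(1-e^{-B})^m$ of $\langle w,\log\pi_E\rangle$. As $|\delta|\le2\beta$, Lemma 2 applies with $\eta=O(He^{-c_1m})$ for a constant $c_1>0$.

The walk has length $O(m)$. The dynamic programs explore $e^{O(m)}$ states, because $|N(s)|\le1/\kappa$. So $M$ and the work per round are both at most $e^{c_2m}$ for a constant $c_2$. With $m=\lceil\log n/(4c_2)\rceil$ we obtain

$$\mathbf E\,\mathrm{Err}=O\big(H^2\mathrm{Reg}(n)\,n^{-1/2}+H^3n^{-c_1/(4c_2)}\big).\qquad\square$$

The exponent above is limited by the ratio $c_1/c_2$. The next lemma makes the corresponding ratio arbitrarily large. For a polynomial, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients.

**Lemma 3.** *Let $k\ge1$ be an integer and let $B,K\ge1$. There is $C=C(k,B,K)$ with the following property. Let $w\in[-1,1]^k$ have a common denominator $W\ge2$, let $|z|\le B$, and let $m\ge C\log W$ be an integer. Then there is an explicit real polynomial $G$, of degree at most $2m$ in each of its $k$ variables, such that*

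$$\|G\|_1\le e^{(kB+1)m}\qquad\text{and}\qquad\delta\,G(x)\ge\delta^2-e^{-Km}$$

*whenever $x\in[e^{-B},1]^k$ and $\delta=\sum_lw_l\log x_l-z$ satisfies $|\delta|\le2B$.*

*Proof.* We would like to use a polynomial in $e^\delta=e^{-z}x^w$, but its exponents in $x$ are fractional. We round them to integers with Gaussian weights. The rounding error is a Fourier series, and we choose the polynomial so that the leading terms of this series vanish when $\delta=0$.

*Step 1: a polynomial in one variable.* Write $\mathsf e(t)=\exp(2\pi\sqrt{-1}\,t)$, and set

$$L=\lceil16(K+2kB+1)\rceil,\qquad\Omega=\{\mathsf e(v^Tw):v\in\mathbb Z^k,\ \|v\|_\infty\le L\}.$$

The set $\Omega$ contains $1$, is closed under conjugation, and has $r\le(2L+1)^k$ elements. Define the real polynomial

$$b(X)=\sum_{i=0}^rb_iX^i=2e^{2Br}(X-1)\prod_{\omega\in\Omega\setminus\{1\}}\frac{X-\omega}{1-\omega}.$$

For $X>0$ the product is positive. It is at least $X^{(r-1)/2}$, because $|X-\omega|^2=(X-1)^2+X|1-\omega|^2$. Together with $\delta(e^\delta-1)\ge\delta^2e^{-|\delta|}$, this gives

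$$\delta\,b(e^\delta)\ge2\delta^2\qquad(|\delta|\le2B). \tag{9}$$

Put $\Gamma=re^{2Br}\|b\|_1$. Every $\omega\in\Omega\setminus\{1\}$ is a $W$-th root of unity, so $|1-\omega|\ge4/W$. Hence $\Gamma\le W^{C'}$ for some $C'=C'(k,B,K)$. For $|\delta|\le2B$ we have

$$\sum_i|b_i|e^{i\delta}\le\Gamma,\qquad|b(e^\delta\omega)|\le\Gamma|\delta|\quad(\omega\in\Omega). \tag{10}$$

The second bound uses $b(\omega)=0$ and $|e^{i\delta}-1|\le re^{2Br}|\delta|$ for $0\le i\le r$. We choose $C$ so that $m\ge C\log W$ implies

$$m\ge\max(L,4r),\qquad(2L+1)^k\,\Gamma e^{-2\pi^2m/L}\le1,\qquad2^{k+2}B\Gamma\le e^m. \tag{11}$$

*Step 2: definition of $G$.* Let $\sigma^2=m/L\ge1$, and let $\psi$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id}_k)$. Comparing each one-dimensional sum with its integral gives, for every $\xi\in\mathbb R^k$,

$$\sum_{j\in\mathbb Z^k}\psi(j-\xi)\le\sum_{j\in\mathbb Z^k}\frac{e^{-\|j-\xi\|_2^2/(4\sigma^2)}}{(2\pi\sigma^2)^{k/2}}\le\Big(\frac{1+2\sigma\sqrt\pi}{\sigma\sqrt{2\pi}}\Big)^k\le2^k. \tag{12}$$

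Define

$$G(x)=\prod_{l=1}^k(e^Bx_l)^m\;\sum_{i=0}^rb_ie^{-iz}\sum_{j\in\mathbb Z^k,\ \|j\|_\infty\le m}\psi(j-iw)\,x^j .$$

This is a polynomial of the stated degree. By Eqs. (10)–(12), $\|G\|_1\le e^{kBm}2^k\Gamma\le e^{(kB+1)m}$.

Let $u=(\log x_l)_l$ and $\xi_i=iw+\sigma^2u$. Completing the square gives

$$\psi(j-iw)\,x^j=e^{iw^Tu}\,e^{\sigma^2\|u\|_2^2/2}\,\psi(j-\xi_i).$$

Therefore $G(x)=D\,\Sigma_m$, where

$$D=e^{\sigma^2\|u\|_2^2/2}\prod_l(e^Bx_l)^m,\qquad\Sigma_m=\sum_ib_ie^{i\delta}\sum_{\|j\|_\infty\le m}\psi(j-\xi_i).$$

Since $L\ge4B$, we have $1\le D\le e^{2kBm}$.

*Step 3: removing the truncation.* Let $\Sigma_\infty$ be the same sum over all $j\in\mathbb Z^k$. We have $\|\xi_i\|_\infty\le r+mB/L\le m/2$. Each omitted index thus satisfies $\|j-\xi_i\|_2\ge m/2$, so

$$e^{-\|j-\xi_i\|_2^2/(2\sigma^2)}\le e^{-Lm/16}\,e^{-\|j-\xi_i\|_2^2/(4\sigma^2)}.$$

Eqs. (10) and (12) then give $|\Sigma_\infty-\Sigma_m|\le2^k\Gamma e^{-Lm/16}$.

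*Step 4: cancelling the rounding error.* Poisson summation reads

$$\sum_{j\in\mathbb Z^k}\psi(j-\xi)=\sum_{v\in\mathbb Z^k}e^{-2\pi^2\sigma^2\|v\|_2^2}\,\mathsf e(v^T\xi).$$

Applying it to each $\xi_i$ and summing over $i$ gives

$$\Sigma_\infty=\sum_{v\in\mathbb Z^k}e^{-2\pi^2\sigma^2\|v\|_2^2}\;\mathsf e(\sigma^2v^Tu)\;b\big(e^\delta\mathsf e(v^Tw)\big).$$

We split this sum into three parts.

- The term $v=0$ equals $b(e^\delta)$.
- If $0<\|v\|_\infty\le L$, then $\mathsf e(v^Tw)\in\Omega$. By Eqs. (10) and (11), these terms total at most $|\delta|$ in absolute value.
- The remaining terms total at most $\Gamma e^{-\pi^2\sigma^2L^2}\sum_ve^{-\pi^2\|v\|_2^2}\le2^k\Gamma e^{-Lm/16}$.

With Eq. (9), Step 3 and $|\delta|\le2B$, we obtain

$$\delta\,\Sigma_m\ge\delta^2-2^{k+2}B\Gamma e^{-Lm/16}\ge\delta^2-e^{(1-L/16)m}.$$

Multiplying by $D\in[1,e^{2kBm}]$ yields

$$\delta\,G(x)\ge\delta^2-e^{(2kB+1-L/16)m}\ge\delta^2-e^{-Km}.\qquad\square$$

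*Proof of Theorem 2.* If $g=f-\gamma Pf$, then $g(s\to s')=f(s)-\gamma f(s')$. Telescoping along loops gives $U_g=f$, so $\bar g=0$. By Eq. (1),

$$\langle w,R_E\rangle=\langle w,\log\pi_E\rangle=\sum_lw_l\log x_l .$$

The quantities called $\delta$ in Lemmas 2 and 3 therefore coincide. We have $|z|\le B$ and $|\delta|\le2B$, and Lemma 1 gives $x\in[e^{-B},1]^k$.

The walk has length $T=O(m)$, so the label (7) satisfies

$$|Y|\le\beta+\kappa^{-T}e^{(kB+1)m}\le e^{c_3m}.$$

The constant $c_3\ge1$ does not depend on $K$. We may thus choose

$$K=2c_3/\zeta,\qquad m=\big\lceil(\log n)/K+C_1\log q\big\rceil,$$

with $C_1$ large enough for Lemma 3 to apply to every $w_{s,a}$. This is possible because $k=O(1)$ and $W\le q^{O(1)}$.

Lemma 2 now applies with $\eta=e^{-Km}\le1/n$ and $M^2=e^{2c_3m}\le e^{2c_3}q^{2c_3C_1}n^\zeta$. As $Z$ is a constant power of $q\ge2$, the error bound follows. Finally, $G$ is a sum of $(r+1)(2m+1)^k$ explicit terms, which gives the running time. □

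We now express these bounds in the natural statistical norm. Let $\rho_E$ be the expert's normalized discounted state-action occupancy from some initial distribution. Discarding the first $t$ steps of a trajectory, where $t\ge0$ is drawn with probability $(1-\gamma)\gamma^t$, makes $\nu$ the state marginal of $\rho_E$.

For a bounded $g$, let $Q_g$ be its unregularized action-value function under $\pi_E$. Its advantage is $A_g(s,a)=Q_g(s,a)-\sum_b\pi_E(b|s)Q_g(s,b)$. For linear rewards, differentiating Eq. (1) shows that $A_\phi$ is the gradient of $\log\pi_E$ in $\theta$. Thus $\mathcal F=\mathbf E_{\rho_E}[A_\phi A_\phi^T]$ is the Fisher information of one decision.

**Corollary 1.** *Consider the linear class with the Online Newton Step, and let $\nu$ be the state marginal of $\rho_E$. Under the assumptions of Th. 2, for every $\zeta\in(0,1)$ there is a constant $C$ such that*

$$\mathbf E\big[(\hat\theta-\theta_E)^T\mathcal F(\hat\theta-\theta_E)\big]\le q^Cd\,n^{-1+\zeta}.$$

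*Under those of Th. 1, the same quantity is $O(H^5d\,n^{-\alpha}\log n)$ for the general version.*

*Proof.* Let $P_E$ be the expert's transition kernel on state-action pairs. The definition of the occupancy gives $\rho_EP_E\le\rho_E/\gamma$. By Jensen's inequality, $P_E$ has norm at most $\gamma^{-1/2}$ on $L_2(\rho_E)$. Hence $(\mathrm{Id}-\gamma P_E)^{-1}$ has norm at most $1/(1-\sqrt\gamma)\le2H$.

Shaping does not change advantages. For $g=\hat R-R_E$, with norms in $L_2(\rho_E)$,

$$(\hat\theta-\theta_E)^T\mathcal F(\hat\theta-\theta_E)=\|A_{\bar g}\|^2\le\|Q_{\bar g}\|^2\le4H^2\|\bar g\|^2\le4H^2\,\mathrm{Err}.$$

Apply Th. 1, or Th. 2 with $\zeta/2$ to absorb the logarithm. □

No identifiability condition is needed: each direction of the parameter is learned according to the information the demonstrations carry about it. When $\mathcal F$ is positive definite, the parameter itself is recovered.

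## 5 Related Work

Inverting the Bellman equation at an estimated policy underlies both CSI [14] and the conditional choice probability estimators of Hotz and Miller [11]. Van der Laan, Kallus and Bibaut [22] prove finite-sample bounds for a cascade of this kind, with a term for the error of the estimated log-policy. Other methods avoid repeated planning by fitting an action-value function [9], or by optimizing over a policy class with resets [21]. Our bounds contain no policy or value approximation term. In exchange, we need a local model and assumptions (N) and (R).

Schlaginhaufen and Kamgarpour [20] study fast rates for entropy-regularized IRL, and prove a minimax lower bound of order $d/n$ in a norm analogous to that of Corollary 1. Likelihood methods can be made independent of the number of states by local lookahead [13], but at a cost exponential in the horizon. We know of no earlier guarantee for this class of finite-action MDPs that is polynomial in the horizon, independent of the number of states, and free of assumptions on the form of the policy and the value function.

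Several ingredients are borrowed. Cancelling continuation values by signed combinations of actions is a form of finite dependence [2]. Eliminating nuisance parameters through moment conditions is the aim of functional differencing [4] and its approximate version [8]; see [1] for forward-looking logit models. Unbiased estimation of polynomial approximations is standard for entropy [23]. Labels that depend on the current prediction are in the spirit of the Isotron [12].

Lemma 3 uses the Gaussian smoothing of lattices [16]. That algebraic relations can approximate fractional powers very accurately goes back to Hermite–Padé approximation [15]. The lemma supplies the sign property on the whole domain and the coefficient bound that estimation requires.

Finally, Ising models [5] and quantum Hamiltonians [3] can be learned at any fixed temperature even where inference is hard. Our results are a counterpart for optimal control.

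## 6 A Separation from Planning and Imitation

It remains to show that our assumptions do not make the direct problem easy. We adapt the usual construction that hides a reward in a tree [13].

Fix $\beta>0$ and an integer horizon $H$ such that $h=\lfloor\min(\beta,1)H/64\rfloor\ge2$. Take $2^h$ disjoint rooted copies of the infinite 3-regular tree. Each of three actions selects an incident edge. That edge is followed with probability $3/4$, and each other edge with probability $1/8$. This is the example of Sec. 2 with $p=3/8$, so (N), (R) and (F) hold with $\kappa=1/8$, $\ell=6$ and $q=8H$.

In each copy, independently draw a uniform *goal* among the vertices of depth $h$. Let $\phi$ be the indicator of the goals and their descendants, accessible through queries. The reward is $\theta\phi$, with $\theta\in[\beta/2,\beta]$. Demonstrations start at a uniform root and may be arbitrarily long.

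**Theorem 3.** *In this family:*

1. *At each root, the expert plays the action pointing to the goal with probability at least $e^{\beta/10}$ times that of either other action. Its expected discounted reward is at least $\theta H/3$.*
2. *For each $\zeta\in(0,1)$, Alg. 1 achieves $\mathbf E(\hat\theta-\theta)^2\le H^Cn^{-1+\zeta}$ with $O(n)$ queries, where $C=C(\beta,\zeta)$.*
3. *Give any algorithm the dynamics, $\theta$, $n$ demonstrations, a fresh uniform root and $J$ queries to $\phi$. With probabilities taken also over the goals, it queries a rewarded state in that root's copy with probability at most $(n+J)2^{-h}$. It names the expert's preferred action at that root with probability at most $1/3+(n+J)2^{-h}$.*

*Proof.* (1) By symmetry, $V_E-H\log3$ takes a common value $v_j\ge0$ on the unrewarded vertices at distance $j\ge1$ from the goal. Let $v_0$ be its value at the goal.

Consider the policy that aims from the root at the goal until reaching it, at time $\tau$, and acts uniformly afterwards. We have $\mathbf E\tau=2h$, so

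$$1-\mathbf E\gamma^\tau\le2h/H\le\min(\theta,1)/16 .$$

A simple random walk from the goal never visits the goal's parent with probability $1/2$. Consequently,

$$v_h\ge\mathbf E[\gamma^\tau]\,\frac{\theta H}2-(1-\mathbf E\gamma^\tau)H\log3\ge\frac{\theta H}3 .$$

Entropy contributes at most $H\log3$ to any value, so the expert's reward is at least $\theta H/3$.

Eq. (1) gives $v_j\le\gamma\max(v_{j-1},v_{j+1})$ for $j\ge1$. If $v_{h+1}>v_h$, induction would give $v_{j+1}\ge v_j/\gamma$ for all $j\ge h+1$, contradicting boundedness. Thus $v_{h+1}\le v_h$, and then $v_h\le\gamma v_{h-1}$. The log-odds of the preferred action against either other action is

$$\tfrac58\gamma(v_{h-1}-v_{h+1})\ge\tfrac58(1-\gamma)v_h\ge\tfrac5{24}\theta\ge\beta/10 .$$

(2) Run the fast version on the linear class generated by $\phi$, with $\nu$ the state marginal of $\rho_E$. Put $f=U_\phi$ and $\epsilon(s)=\max_a|\bar\phi(s,a)|$. The weights in Eq. (2) have $\ell_1$ norm at most $3$, so

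$$|\phi(s)+\gamma f(s')-f(s)|\le3\epsilon(s)\qquad(s'\in N(s)).$$

Let $y_0,y_1,y_2$ be a goal, its parent and its grandparent. The inequalities at $y_1$ give $|f(y_0)-f(y_2)|\le12\epsilon(y_1)$. Those at $y_0$ and $y_2$, with $s'=y_1$, give $|1-f(y_0)+f(y_2)|\le3\epsilon(y_0)+3\epsilon(y_2)$. Hence $\max_i\epsilon(y_i)\ge1/18$.

By part 1, the expert's hitting time $\tau_E$ of the goal satisfies $\mathbf E\gamma^{\tau_E}\ge1/3$. The expert passes through $y_2$ and $y_1$ on the way. Conditionally on the copy, each $y_i$ therefore has $\nu$-mass at least $1/(3H)$. It follows that $\mathrm{Err}\ge(\hat\theta-\theta)^2/(972H)$, and Th. 2 with $\zeta/2$ concludes.

(3) Except with probability at most $n2^{-h}$, the fresh copy contains no demonstration. Its goal is then independent of the demonstrations and of the other goals.

Run the algorithm with every query in this copy answered by $0$. Its queries and output are independent of the goal, so the output is correct with probability $1/3$. The true run is identical unless one of these queries is the goal or a descendant of it. Each query has at most one ancestor of depth $h$, itself included, among $3\cdot2^{h-1}$ candidates. So this event has probability at most $J2^{-h}$. □

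## 7 Conclusion

In known, noisy and recoverable environments, the reward of a soft-optimal expert can be learned up to shaping by regression alone, even when planning and imitation need exponentially many queries. With full rank and rational parameters, the rate comes arbitrarily close to the parametric one at every fixed temperature.

These are results on polynomial feasibility. The exponents $C$ and $1/\alpha$ grow quickly with the fixed parameters, and we make no claim of practical efficiency. Our proofs do not cover noiseless or unknown dynamics, or deterministic experts. We also leave open whether the factor $n^\zeta$ can be removed while keeping a polynomial dependence on the horizon.
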